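\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tw}{\tilde w}
\newcommand{\tv}{\tilde v}

\title{When Is Backstepping a PI Controller?\\ Finite-Time Stabilization of Stop-and-go Traffic by ODE Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a $2\times2$ hyperbolic partial differential equation (PDE) can be brought to rest in finite time by an ordinary differential equation (ODE) controller that reads finitely many point detectors. The question comes from the Aw-Rascle-Zhang (ARZ) traffic model, for which backstepping controllers have been learned by neural operators and compared with a Proportional Integral (PI) controller. For linear systems with analytic coefficients and a reflecting inlet, we prove that such a controller exists if and only if the Laplace cascade of the PDE terminates. The least controller order equals the length of the cascade, even when time-varying gains, switching and resets are allowed. If the length is finite and positive, one outlet detector and one reset suffice, and the state vanishes after two round trips of the waves. With this detector, neither the reset nor the second round trip can be avoided. The linearized ARZ model has length one. Its backstepping law is exactly an integrator of the outflow, and a single reset of this integrator replaces the PDE observer. The resulting gains do not depend on the congestion wave speed. By contrast, no ODE controller achieves finite-time convergence from an inlet detector, or when the slope of the traffic pressure differs from that of the equilibrium speed in magnitude.
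\end{abstract}

\section{Introduction}
Congested freeways develop stop-and-go waves, which a speed limit at the end of the road section can suppress. The ARZ model of \citet{aw} and \citet{zhang02} describes these waves by two coupled hyperbolic PDEs. For linear systems of this type, backstepping gives a full-state feedback that removes every perturbation in the round-trip time $t_f$ of the waves \citep{coron}. With only a boundary measurement, a PDE observer is added and the time becomes $2t_f$ \citep{vazquez,hu}. \citet{yu} developed these designs for the ARZ model. Static boundary laws are known to give finite-time convergence when there is no in-domain coupling \citep{perrollaz}. Practical freeway control relies on simple integral laws \citep{alinea}, and \citet{zhangpi} proved exponential stability of the linearized ARZ model under PI control.

Backstepping is costly to implement, and neural operators (NO) have been proposed to reduce the cost \citep{bhan,wang}. For traffic, \citet{source,journal} learn the gain kernels, or the control signal, from the characteristic speed $\lambda_2$. They prove exponential or practical stability, and report that the learned controllers outperform a PI controller that reads the inlet speed. Their comparison suggests a question. \emph{Is the gap between PI control and backstepping intrinsic, or can a controller with a few states and a few detectors have the finite-time property of backstepping?} We are not aware of earlier work on this question for coupled systems.

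The answer involves the cascade method of Laplace for solving hyperbolic equations in closed form \citep{darboux,tsarev}. Several of our tools come from other subjects. The Riccati series below is of the kind used for absorbing boundary conditions \citep{engquist}, and exact conditions of ODE type are known for spherical waves \citep{grote}. The link between such series, continued fractions and Hankel matrices is familiar from the Toda lattice \citep{moser}. The idea of obtaining finite-time convergence from one reset was used for ODE observers by \citet{raff}.

\medskip\noindent\textbf{Contributions}.
We prove that the least order of an ODE controller achieving finite-time convergence equals the length $n$ of the Laplace cascade (Theorem~\ref{thm:main}). For $1\le n<\infty$, we construct a controller of order $n$ that matches the settling time $2t_f$ of observer-based backstepping, with no kernel integral and no PDE in the loop (Theorem~\ref{thm:reset}). Its settling time and its number of resets are optimal (Theorem~\ref{thm:sharp}). For the traffic model of \citet{source}, it is a scalar integrator with explicit gains (Corollary~\ref{cor:arz}). All results concern the linearized plant.

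\section{Background for boundary control of ARZ traffic}
The density $\rho$ and the speed $v$ on a road $[0,L]$ satisfy
\begin{align}
\partial_t\rho+\partial_x(\rho v)&=0, & (\partial_t+v\partial_x)(v-V(\rho))&=\frac{V(\rho)-v}{\tau},\label{arz}\\
\rho(0,t)v(0,t)&=\rho^\star v^\star, & v(L,t)&=v^\star+U(t),\nonumber
\end{align}
where $V$ is the fundamental diagram, $\tau$ is the relaxation time and $v^\star=V(\rho^\star)$. In congestion, both $\lambda_1=v^\star$ and $\lambda_2=-\rho^\star V'(\rho^\star)-v^\star$ are positive. Let $\tilde\rho,\tv$ be the deviations from equilibrium, and let $\tw=\e^{x/(\tau v^\star)}(\tv-V'(\rho^\star)\tilde\rho)$. The linearization has the form
\begin{equation}\label{plant}
\partial_t\tw+\lambda_1\partial_x\tw=c_1\tv,\qquad
\partial_t\tv-\lambda_2\partial_x\tv=c_2\tw,\qquad
\tw(0,t)=-r\tv(0,t),
\end{equation}
with $c_1=0$, $c_2=-\tau^{-1}\e^{-x/(\tau v^\star)}$ and $r=\lambda_2/\lambda_1$. The input and the outlet measurement are
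\[
U(t)=\tv(L,t),\qquad y(t)=\tw(L,t).
\]
Until Section~\ref{sec:ex}, we only assume that $r\ne0$ and that $\lambda_1>0$, $\lambda_2>0$, $c_1$, $c_2$ are real analytic functions on $[0,L]$. Initial states lie in $L^2(0,L)^2$. We set
\[
d_-(x)=\int_x^L\frac{d\xi}{\lambda_2},\qquad d_0=d_-(0),\qquad d_+(x)=d_0+\int_0^x\frac{d\xi}{\lambda_1},\qquad t_f=d_+(L).
\]
We use the following form of the backstepping transformation.

\begin{theorem}[Sections 3.2--3.4 and Theorem A.2, \citealp{coron}]\label{thm:bs}
There is a matrix kernel $\mathbf K$, of class $C^\infty$ on $\{0\le\xi\le x\le L\}$, such that the invertible Volterra transformation
\[
\binom{\tw}{\tv}(x,t)=\binom{\alpha}{\beta}(x,t)+\int_0^x\mathbf K(x,\xi)\binom{\alpha}{\beta}(\xi,t)\,d\xi
\]
maps the solutions of $\partial_t\alpha+\lambda_1\partial_x\alpha=0$, $\partial_t\beta-\lambda_2\partial_x\beta=0$, $\alpha(0,t)=-r\beta(0,t)$ onto the solutions of \eqref{plant}. Moreover $\beta(L,t)=U(t)-U_{\rm bs}(t)$, where the backstepping law $U_{\rm bs}(t)$ is a bounded linear functional of the state at time $t$.
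\end{theorem}

Solving the transport equations gives $\beta=\phi(t-d_-(x))$ and $\alpha=-r\phi(t-d_+(x))$ for a single function $\phi$, as in the canonical form of \citet{russell}. Thus the solutions of \eqref{plant} for $t\ge0$ correspond bijectively to the functions $\phi\in L^2_{\rm loc}[-t_f,\infty)$ through
\begin{equation}\label{flat}
\binom{\tw}{\tv}(x,t)=\binom{-r\phi(t-d_+(x))}{\phi(t-d_-(x))}+\int_{d_-(x)}^{d_+(x)}g(x,\theta)\,\phi(t-\theta)\,d\theta .
\end{equation}
The kernel $g$ is smooth on each of the closed regions $\theta\le d_0$ and $\theta\ge d_0$. The state at time $t$ corresponds, by a linear isomorphism, to the restriction of $\phi$ to $(t-t_f,t)$. For $t>0$ we have $\phi=U-U_{\rm bs}$, so backstepping means that $\phi=0$ on $(0,\infty)$.

\begin{definition}
Let the vector $Y(t)$ contain the values of $\tw$ and $\tv$ at finitely many points $x_i\in[0,L)$, and possibly the outlet reading $y(t)$. An \emph{ODE controller of order $m$} is a system
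\begin{equation}\label{ode}
\dot z=F(t)z+G(t)Y,\qquad U=H(t)z+J(t)Y,\qquad z(t_k^+)=M_kz(t_k^-),\qquad z\in\mathbb R^m .
\end{equation}
The reset times $0<t_1<t_2<\cdots$ are prescribed and have no finite accumulation point. The matrices $F,G,H,J$ are piecewise smooth, with breaks only at these times. A controller \emph{settles the plant at time $T$} if $(\tw,\tv)(\cdot,t)=0$ for all $t\ge T$ and all initial states of the plant and the controller.
\end{definition}

Piecewise smooth always means $C^\infty$ up to the endpoints on each interval of a locally finite partition. The class \eqref{ode} contains PI controllers and switching controllers.

The closed loop is well posed. Indeed, by \eqref{flat} at $x=L$, $\phi(t)$ equals $Hz+JY$ minus an integral of its past, and the point values of $\phi$ in $Y$ have positive delays. On successive short intervals this is a linear Volterra equation of the second kind. If $\phi$ is piecewise smooth on $[-t_f,0]$, then it is piecewise smooth on $[-t_f,\infty)$. Its breaks lie among the initial breaks, $0$ and the $t_k$, shifted by finite sums of the delays $t_f,d_0,d_\pm(x_i)$. This follows by induction on the intervals and on the order of smoothness, because $z$ and the integral terms are one degree smoother than $\phi$ between these points.

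\section{Laplace cascade for realizing the backstepping law}
In this section we attach an integer to the plant and construct a controller of that order. For functions of $x$ we write
\[
u'=\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}\,\partial_xu,\qquad a=\frac{\lambda_2c_1}{\lambda_1+\lambda_2},\qquad b=\frac{\lambda_1c_2}{\lambda_1+\lambda_2}.
\]
The prime is the derivative with respect to $d_+(x)-d_-(x)$, which runs from $0$ to $t_f$.

\begin{definition}
Let $b_0=b$ and $h_0=ab$. As long as $b_k\not\equiv0$, define the meromorphic functions
\begin{equation}\label{cascade}
h_{k+1}=h_k+(b_k'/b_k)',\qquad b_{k+1}=b_kh_{k+1}.
\end{equation}
The \emph{cascade length} $n$ is the least $k$ with $b_k\equiv0$, and $n=\infty$ if there is no such $k$.
\end{definition}

Up to normalization, the $h_k$ are the classical Laplace invariants. The case $n=0$ means $c_2\equiv0$, and then $U=0$ settles the plant at time $t_f$.

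We study the cascade through the system
\begin{equation}\label{PQ}
P'=aQ,\qquad Q'=sQ-bP,
\end{equation}
and the Riccati equation for the ratio $Q/P$,
\begin{equation}\label{ric}
R'=sR-b-aR^2 .
\end{equation}
Equation \eqref{ric} has a unique formal solution $R(x,s)=\sum_{j\ge1}R_j(x)s^{-j}$. Its coefficients are analytic and are given by
\begin{equation}\label{rec}
R_1=b,\qquad R_{j+1}=R_j'+a\sum_{k+l=j}R_kR_l .
\end{equation}
Let $\mathcal R(x)=(R_{i+j-1}(x))_{i,j\ge1}$ be its Hankel matrix. By Kronecker's theorem, this matrix has finite rank $m$ exactly when $R(x,\cdot)$ is the expansion of a rational function of degree $m$, and in that case its leading $m\times m$ minor is nonzero \citep[Chapter XV]{gantmacher}.

\begin{lemma}\label{lem:rank}
The matrix $\mathcal R(x)$ has rank $n$ at every $x\in[0,L]$.
\end{lemma}
\begin{proof}
We first show that the rank is constant. If $k+l=i+j-1$, exactly one of $k<i$ and $l<j$ holds. Hence \eqref{rec} gives
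\[
\mathcal R_{ij}'=\mathcal R_{i+1,j}-a\sum_{k<i}R_k\mathcal R_{i-k,j}-a\sum_{l<j}R_l\mathcal R_{i,j-l}.
\]
The first two terms act on rows and the last acts on columns. By multilinearity, the derivative of a minor is a finite combination of minors of the same size, with analytic coefficients. If all minors of a given size vanish at one point, then so do all their derivatives, and they vanish identically. Thus the rank does not depend on $x$.

Next suppose $b\not\equiv0$ and put $S=bs-b'-b^2/R$. Since $R_1=b$ and $R_2=b'$, we have $S=O(s^{-1})$. Substitution in \eqref{ric} gives $S'=sS-b_1-S^2/b$. This is \eqref{ric} with $(a,b)$ replaced by $(1/b_0,b_1)$, a pair whose product is $h_1$. Iterating, we obtain series $R^{[0]}=R,R^{[1]},\dots$, where $R^{[k]}$ solves \eqref{ric} for the pair $(1/b_{k-1},b_k)$ and
\[
R^{[k]}=\frac{b_k}{s-b_k'/b_k-R^{[k+1]}/b_k},\qquad k<n .
\]
Take a finite $k\le n$ and a point at which $b_0,\dots,b_{k-1}$ are finite and nonzero. There each step of this continued fraction raises the degree by one. So $\deg R=k+\deg R^{[k]}$, where a nonrational series has degree $\infty$. If $n<\infty$, then $R^{[n]}=0$ and the rank is $n$. If $n=\infty$, the rank is at least $k$ for every $k$.
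\end{proof}

For the rest of this section let $1\le n<\infty$. By Lemma~\ref{lem:rank}, $R=N/D$, where $N(x,s)$ and $D(x,s)$ are coprime polynomials in $s$, $D$ is monic of degree $n$, and $\deg N<n$. The coefficients of $D$ solve a linear system whose matrix is the leading $n\times n$ block of $\mathcal R$. Hence $D$ and $N$ are analytic in $x$. We put
\[
D_L=D(L,\cdot),\qquad N_L=N(L,\cdot),\qquad \chi=D(0,\cdot)+rN(0,\cdot).
\]
The polynomial $\chi$ is monic of degree $n$.

By \eqref{flat}, $U$ and $y$ are convolutions of $\phi$ with measures on $[0,t_f]$. We denote their Laplace transforms by $A(s)$ and $B(s)$. These are entire functions of exponential type, and $A\to1$, $B\to0$ as $s\to+\infty$.

\begin{lemma}\label{lem:id}
The functions $A$ and $B$ have no common zero, and $D_LA-N_LB=\chi$. Consequently every solution of \eqref{plant} satisfies, as distributions on $(0,\infty)$,
\begin{equation}\label{key}
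D_L(\partial_t)U-N_L(\partial_t)y=\chi(\partial_t)\phi .
\end{equation}
\end{lemma}
\begin{proof}
Inserting $R=N/D$ in \eqref{ric} gives
\[
D\,(N'-sN+bD)=N\,(D'-aN).
\]
By coprimality, $D$ divides $D'-aN$, whose degree is less than $n$. So both brackets vanish, and $(D,N)$ solves \eqref{PQ}.

For $\phi=\e^{st}$, write the solution \eqref{flat} as $\e^{s(t-d_+(x))}(P,Q)$. By \eqref{plant}, this pair also solves \eqref{PQ}. It equals $(-r,1)$ at $x=0$ and $\e^{st_f}(B,A)$ at $x=L$. In particular $(B,A)\neq(0,0)$. The Wronskian of the two solutions satisfies $(DQ-NP)'=s(DQ-NP)$. Comparing its values at $0$ and $L$ gives $D_LA-N_LB=\chi$. Finally, a compactly supported distribution is determined by its Laplace transform, which gives \eqref{key}.
\end{proof}

Identity \eqref{key} suggests the time-invariant controller
\begin{equation}\label{ctrl}
D_L(\partial_t)\zeta=y,\qquad U=N_L(\partial_t)\zeta,\qquad z=(\zeta,\dot\zeta,\dots,\zeta^{(n-1)})^\top .
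\end{equation}
It has order $n$, and it is computed from finitely many derivatives of the plant coefficients at the outlet. We have the following result for its closed loop.

\begin{theorem}\label{thm:reset}
Let $1\le n<\infty$.
\begin{enumerate}
\item[(i)] For each initial state of the plant, there is a value of $z(0)$ for which \eqref{ctrl} generates exactly the backstepping control.
\item[(ii)] There is a matrix $M$ such that, for any $t_1\ge t_f$, the controller \eqref{ctrl} with the single reset $z(t_1^+)=Mz(t_1^-)$ gives $(\tw,\tv,z)=0$ for $t\ge t_1+t_f$, from all initial states.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose real polynomials with $X_1D_L+X_2N_L=1$. On any open interval, the two equations in \eqref{ctrl} are equivalent to
\begin{equation}\label{bez}
D_L(\partial_t)U=N_L(\partial_t)y,\qquad \zeta=X_1(\partial_t)y+X_2(\partial_t)U .
\end{equation}

(i) Under backstepping, $\phi=0$ on $(0,\infty)$, so \eqref{key} gives the first equation in \eqref{bez}. Define $\zeta$ by the second. Then \eqref{ctrl} holds, and $D_L(\partial_t)\zeta=y$ shows that $\zeta\in H^n_{\rm loc}[0,\infty)$. Hence $z(0)$ is defined, and it is a linear function $\Lambda$ of the initial state of the plant. Since $U=y=0$ after $t_f$, we also have $z=0$ for $t\ge t_f$.

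(ii) First run \eqref{ctrl} without reset, from arbitrary initial states. By \eqref{key} and \eqref{bez}, $\phi$ agrees on $(0,\infty)$ with an element $f$ of the $n$-dimensional space
\[
\mathcal E=\{f\in C^\infty(\mathbb R):\chi(\partial_t)f=0\}.
\]
For $t>t_f$, the signals $U$ and $y$ only involve $\phi$ at positive times. So $\zeta=\Gamma f$ there, where $\Gamma:\mathcal E\to\mathcal E$ is the convolution with symbol $X_1B+X_2A$.

We claim that $\Gamma$ is invertible. Its eigenvalues are the values of its symbol at the roots of $\chi$. At such a root $D_LA=N_LB$, and therefore
\[
A=N_L(X_1B+X_2A),\qquad B=D_L(X_1B+X_2A).
\]
By Lemma~\ref{lem:id}, the symbol does not vanish there, which proves the claim.

Since $z$ is continuous and $t_1\ge t_f$, the vector $z(t_1)$ consists of the derivatives of $\Gamma f$ of orders $0,\dots,n-1$ at $t_1$. These determine $(\Gamma f)(t_1+\cdot)\in\mathcal E$, hence $f(t_1+\cdot)$, hence the state of the plant at time $t_1$. Thus this state equals $\Pi z(t_1)$ for a linear map $\Pi$. The map does not depend on $t_1$, because $\Gamma$ commutes with translations.

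Now take $M=\Lambda\Pi$. The solution with reset agrees with the one above before $t_1$. After the reset, the controller has the state required in (i). So the plant and the controller are at rest from time $t_1+t_f$ on.
\end{proof}

The first round trip therefore confines the PDE to an $n$-dimensional space, on which the controller state determines the plant state. Repeating the reset makes the design robust, for example when its coefficients are supplied by a neural network.

\begin{corollary}\label{cor:robust}
Apply the reset of Theorem~\ref{thm:reset} at all times $kt_1$, $k\ge1$. Perturb the coefficients of $D_L$ below the leading one, the coefficients of $N_L$, the matrix $M$, and the couplings $c_1,c_2$ in $L^\infty$, each by at most $\epsilon\in(0,1]$. Then $\mathcal X=(\tw,\tv,z)$ satisfies, with $C$ independent of the perturbation,
\[
\|\mathcal X(t)\|\le C\,(C\epsilon)^{\lfloor t/(2t_1)\rfloor}\|\mathcal X(0)\| .
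\]
\end{corollary}
\begin{proof}
Let $E=\|\tw\|_{L^2}^2+\omega\|\tv\|_{L^2}^2+|z|^2$, where $\omega=r^2\lambda_1(0)/\lambda_2(0)$. Integration by parts and $|U|\le C|z|$ give
\[
\dot E\le CE-\tfrac12\lambda_1(L)y^2
\]
between resets. Hence $\sup_{[0,2t_1]}\|\mathcal X\|+\|y\|_{L^2(0,2t_1)}\le C\|\mathcal X(0)\|$. The difference between the perturbed and nominal solutions solves the nominal closed loop with zero initial state and with sources of size $C\epsilon\|\mathcal X(0)\|$ in the PDE, the input, the ODE and the resets. The same estimate bounds this difference by $C\epsilon\|\mathcal X(0)\|$. The nominal solution vanishes at $2t_1$, so $\|\mathcal X(2t_1^+)\|\le C\epsilon\|\mathcal X(0)\|$. Iteration gives the result.
\end{proof}

\section{Lower bounds for ODE controllers}
We now show that no ODE controller of lower order can settle the plant. The idea is to follow the last singularity of a solution that comes to rest. It must leave through the outlet without being reflected, and this forces the controller to reproduce the series $R(L,s)$. In this section $n=\infty$ is allowed.

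For a piecewise smooth function $u$, define the formal series of jumps
\[
[u]_t=\sum_{j\ge0}\big(u^{(j)}(t^+)-u^{(j)}(t^-)\big)s^{-j}.
\]
We call $u$ \emph{regular} at $t$ if $[u]_t=0$, that is, if $u$ is $C^\infty$ near $t$.

\begin{lemma}\label{lem:jump}
Let $\phi$ be piecewise smooth and let $t>0$. If $\phi$ is regular at $t-d_0$ and $t-d_\pm(x)$, then $\tw(x,\cdot)$ and $\tv(x,\cdot)$ are regular at $t$. If $\phi$ is regular at $t$ and $t-d_0$ but not at $t-t_f$, then
\begin{equation}\label{absorb}
[y]_t\ne0,\qquad [U]_t=R(L,s)\,[y]_t .
\end{equation}
\end{lemma}
\begin{proof}
For smooth $\kappa$, the derivative of $\int_{d_1}^{d_2}\kappa(\theta)\phi(t-\theta)\,d\theta$ is
\[
\kappa(d_1)\phi(t-d_1)-\kappa(d_2)\phi(t-d_2)+\int_{d_1}^{d_2}\partial_\theta\kappa(\theta)\phi(t-\theta)\,d\theta .
\]
Apply this repeatedly to the two pieces of the integral in \eqref{flat}. For $x>0$, the jump series of $(\tw,\tv)(x,\cdot)$ at $t$ is then
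\[
(P,Q)(x,s)\,[\phi]_{t-d_+(x)}
\]
plus multiples of $[\phi]_{t-d_0}$ and $[\phi]_{t-d_-(x)}$. Here $P=-r+O(s^{-1})$ and $Q=O(s^{-1})$ are formal series that do not depend on $\phi$, with coefficients smooth in $x$. This proves the first assertion, which is immediate at $x=0$. It remains to show that $Q=RP$.

Take $\phi=\mathbf 1_{(0,\infty)}$. The solution is smooth up to each side of the curve $t=d_+(x)$, $x>0$, and $(P,Q)$ is its jump series across this curve. Differentiating along the curve and using \eqref{plant}, we get on each side
\[
(\partial_t^j\tw)'=a\,\partial_t^j\tv,\qquad (\partial_t^j\tv)'=\partial_t^{j+1}\tv-b\,\partial_t^j\tw .
\]
Since $Q$ has no constant term, $(P,Q)$ solves \eqref{PQ} formally. By \eqref{ric}, the series $Z=Q-RP$ satisfies $Z'=(s-aR)Z$. If $Z_js^{-j}$ were the first term of $Z$ that is not identically zero, the coefficient of $s^{1-j}$ in this equation would give $Z_j\equiv0$. Hence $Z=0$.
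\end{proof}

\begin{lemma}\label{lem:dense}
Let $n\ge1$. Consider an ODE controller that has order $m<n$ or does not read $y$. There is a dense open set $\mathcal O\subset(0,\infty)$ with the following property. If $t\in\mathcal O$, and all readings other than $y$ of a piecewise smooth closed-loop solution are regular at $t$, then \eqref{absorb} fails.
\end{lemma}
\begin{proof}
It suffices to find a nonempty open set of such times in each open interval $I$ without reset times. Changing the variable $z$ by a fundamental matrix, we may assume $F=0$ on $I$. Let $G_y$ and $J_y$ be the columns of $G$ and $J$ that multiply $y$. They are zero if $y$ is not read.

By Borel's lemma, there is a smooth function $\varrho$ with $\varrho^{(i-1)}(0)=R_i(L)$ for all $i\ge1$. Fix $\bar t\in I$ and set
\[
u(t)=U(t)-\int_{\bar t}^t\varrho(t-\theta)y(\theta)\,d\theta .
\]
Repeated differentiation gives $[u]_t=[U]_t-R(L,s)[y]_t$. By \eqref{ode}, up to a function that is regular wherever the other readings are,
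\begin{equation}\label{res}
u(t)=J_y(t)y(t)+\int_{\bar t}^t\kappa(t,\theta)y(\theta)\,d\theta,\qquad \kappa(t,\theta)=H(t)G_y(\theta)-\varrho(t-\theta).
\end{equation}
Define $\kappa_0=J_y$ and, for $i\ge1$,
\[
\kappa_i(t)=\partial_t^{i-1}\kappa(t,\theta)\big|_{\theta=t}=H^{(i-1)}(t)G_y(t)-R_i(L).
\]

Suppose that all $\kappa_i$ vanish on $I$. Differentiating these identities gives, by induction on $j$,
\[
H^{(i-1)}(t)\,G_y^{(j-1)}(t)=(-1)^{j-1}R_{i+j-1}(L),\qquad i,j\ge1 .
\]
Thus $\mathcal R(L)$ factors through $\mathbb R^m$, and it is zero if $y$ is not read. In either case this contradicts Lemma~\ref{lem:rank}.

Let $i$ be the first index with $\kappa_i\not\equiv0$ on $I$. The $i$th derivative of the right side of \eqref{res} is
\[
\kappa_i(t)y(t)+\int_{\bar t}^t\partial_t^i\kappa(t,\theta)y(\theta)\,d\theta .
\]
Suppose that $\kappa_i(t)\ne0$, that the other readings are regular at $t$, and that $y^{(l)}$ is the first derivative of $y$ to jump at $t$. The integral is of class $C^l$ near $t$, so $u^{(i+l)}$ jumps at $t$. Hence \eqref{absorb} fails on the nonempty open set $\{t\in I:\kappa_i(t)\ne0\}$.
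\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $n\ge1$, and fix a finite set of detectors and an integer $m\ge0$. Some ODE controller of order $m$ settles the plant \eqref{plant} if and only if $m\ge n$ and the outlet reading $y$ is available. If either condition fails, then for every such controller and every $z(0)$ there is a piecewise smooth initial state whose solution is nonzero at arbitrarily large times.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:reset}. For the converse, let $\mathcal O$ be given by Lemma~\ref{lem:dense}, and let $\mathcal G$ be the additive group generated by $t_f$, $d_0$ and the numbers $d_\pm(x_i)$. This group is countable, and $(0,\infty)\setminus\mathcal O$ is nowhere dense. By Baire's theorem, there is $\theta_0\in(-t_f,0)$ such that all positive elements of $\theta_0+\mathcal G$ lie in $\mathcal O$.

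Choose the initial state given by $\phi=\mathbf 1_{(\theta_0,0)}$ on $(-t_f,0)$. The closed-loop solution $\phi$ is piecewise smooth, and it is not regular at $\theta_0$. Suppose that the state vanishes for all large $t$. Then $\phi$ has finitely many nonregular points. Let $\theta$ be the last one in $\theta_0+\mathcal G$, and put $t=\theta+t_f$. Then $t>0$, so $t\in\mathcal O$.

The points $t$, $t-d_0$ and $t-d_\pm(x_i)$ belong to $\theta_0+\mathcal G$. They exceed $\theta$, because $d_0<t_f$ and $x_i<L$. So $\phi$ is regular at all of them. By Lemma~\ref{lem:jump}, the readings other than $y$ are regular at $t$, and \eqref{absorb} holds. This contradicts Lemma~\ref{lem:dense}.
\end{proof}

\begin{remark}
The proof does not use the form of the resets. The obstruction remains if $z(0)$ and the values $z(t_k^+)$ are chosen with full knowledge of the plant state. Together with Theorem~\ref{thm:reset}(i), this shows that $n$ is also the least order of an ODE realization of the backstepping law.

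The obstruction also applies to nonlinear controllers whose dynamics, output map and resets are smooth in $(z,Y)$, jointly with $t$ between reset times, and vanish at the origin. Take the initial state constructed above for the linearized controller, with $z(0)=0$, and multiply it by $\delta$. Gronwall's inequality on successive intervals gives the solution $\delta\phi+O(\delta^2)$ on bounded time intervals. A common settling time for all small $\delta$ would force $\phi$ to vanish for large $t$.
\end{remark}

Finally, the reset and the settling time in Theorem~\ref{thm:reset} cannot be improved. By a \emph{causal feedback from $y$} we mean any rule, possibly nonlinear or infinite-dimensional, that determines $U$ on each interval $(0,t)$ from $y$ on that interval, and that gives a unique closed-loop solution on each such interval.

\begin{theorem}\label{thm:sharp}
Let $1\le n<\infty$.
\begin{enumerate}
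\item[(i)] No time-invariant ODE controller without resets that reads only $y$ settles the plant.
\item[(ii)] No causal feedback from $y$ settles the plant at a time $T<2t_f$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Suppose that such a controller exists. Write its transfer function in lowest terms as $N_c/D_c$, with $D_c$ monic of degree $m$. A minimal realization also settles the plant, so $m\ge n\ge1$ by Theorem~\ref{thm:main}. The function $\Delta=D_cA-N_cB$ is entire of exponential type, and $\Delta(s)\sim s^m$ as $s\to+\infty$. It is therefore not of the form $c\,\e^{\gamma s}$. By Hadamard's factorization theorem, it has a zero $s_0$. There $(B,A)=\zeta_0(D_c,N_c)$ for some constant $\zeta_0$. The real parts of $\phi=\e^{s_0t}$ and $\zeta=\zeta_0\e^{s_0t}$ give a closed-loop solution that never comes to rest.

(ii) We may assume $T\ge t_f$. Fix $\bar t\in(T-t_f,t_f)$ and a nonzero $f\in\mathcal E$. We construct a solution $\psi$ that equals $f$ on $(0,\infty)$ and has $U=y=0$ on $(0,\bar t)$. We use the fact that $\phi$ on $(0,\infty)$ and $y$ on $(0,t_f)$ can be prescribed independently. Indeed, since $r\neq0$, \eqref{flat} is then a Volterra equation of the second kind for $\phi$ on $(-t_f,0)$.

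Choose $\psi_1$ equal to $f$ on $(0,\infty)$, with output $y_1=0$ on $(0,t_f)$. By \eqref{key}, its input satisfies $D_L(\partial_t)U_1=0$ on $(0,t_f)$. By \eqref{bez}, there is a smooth $\zeta_1$ with $D_L(\partial_t)\zeta_1=0$ and $N_L(\partial_t)\zeta_1=U_1$ on that interval. Let $\zeta$ be a smooth function that equals $\zeta_1$ on $(0,\bar t)$ and vanishes on $[t_f,\infty)$.

Choose $\psi_2$ equal to $0$ on $(0,\infty)$, with output $y_2=D_L(\partial_t)\zeta$ on $(0,t_f)$. Both sides of this equality vanish after $t_f$, and so does the input $U_2$. By \eqref{key}, $U_2-N_L(\partial_t)\zeta$ is annihilated by $D_L(\partial_t)$ on $(0,\infty)$. It vanishes after $t_f$, so it is zero. Thus $\psi=\psi_1-\psi_2$ has the required properties.

If $\phi$ is a closed-loop solution, then $\phi+\psi$ is also one up to time $\bar t$. Settling at time $T$ would make both vanish on $(T-t_f,\bar t)$. This is impossible, because $f$ has isolated zeros.
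\end{proof}

\section{Examples}\label{sec:ex}
In this section we compute the cascade for the traffic model and compare the resulting controller with those in \citet{source}. All numbers come from closed formulas, and no simulation is used.

We first consider the \emph{linearized ARZ model}. Let $\tilde q=v^\star\tilde\rho+\rho^\star\tv$ be the deviation of the traffic flow.

\begin{corollary}\label{cor:arz}
The linearization of \eqref{arz} has $n=1$. For any $t_1\ge t_f$ and any $U(0)$, the integral controller
\begin{equation}\label{int}
\dot U(t)=-\frac{\tilde q(L,t)}{\tau\rho^\star},\qquad U(t_1^+)=\big(1-\e^{L/(\tau v^\star)}\big)U(t_1^-)
\end{equation}
settles it at time $t_1+t_f$. The backstepping law is $U_{\rm bs}=(\tau\rho^\star)^{-1}\int_0^L\tilde\rho\,dx$, and it is generated by the same integrator, without reset, from $U(0)=U_{\rm bs}(0)$.
\end{corollary}
\begin{proof}
Here
\[
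a=0,\qquad b=-\frac{\lambda_1\e^{-x/(\tau v^\star)}}{\tau(\lambda_1+\lambda_2)},\qquad \frac{b'}{b}=-\mu,\qquad \mu=\frac{\lambda_2}{\tau(\lambda_1+\lambda_2)} .
\]
So $h_1=0$ and $n=1$. We get $D=s+\mu$, $N=b$ and $\chi=s+\mu+rb(0)=s$. The definition of $\tw$ gives
\[
\tilde q=\frac{\rho^\star}{\lambda_1+\lambda_2}\big(\lambda_1\e^{-x/(\tau v^\star)}\tw+\lambda_2\tv\big).
\]
Hence \eqref{key} becomes
\begin{equation}\label{arzkey}
\dot U+\frac{\tilde q(L,t)}{\tau\rho^\star}=\dot\phi .
\end{equation}
Under \eqref{int}, $\phi$ is therefore a constant $f$ on $(0,t_1)$, is constant after $t_1$, and has the same jump at $t_1$ as $U$. The steady state with $\phi\equiv f$ is $\tw=-rf$, $\tv=f\e^{-x/(\tau v^\star)}$. Since $t_1\ge t_f$, \eqref{flat} gives $U(t_1^-)=f\e^{-L/(\tau v^\star)}$. The jump in \eqref{int} thus equals $-f$, and $\phi=0$ after $t_1$.

Under backstepping, $\phi=0$ for $t>0$, so \eqref{arzkey} is the integrator equation. Conservation of vehicles gives $\frac{d}{dt}\int_0^L\tilde\rho\,dx=-\tilde q(L,t)$. So $U_{\rm bs}-(\tau\rho^\star)^{-1}\int_0^L\tilde\rho\,dx$ is constant, and it is zero after $t_f$.
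\end{proof}

The gains in \eqref{int} involve only $L$, $\tau$ and the set point $(\rho^\star,v^\star)$. The speed $\lambda_2$, which is the input of the neural operators, enters only through the condition $t_1\ge t_f$. One controller therefore settles the linearized model for all fundamental diagrams through the set point whose wave speed exceeds a given lower bound.

The road in \citet{source} has $L=500$\,m, $\tau=60$\,s, $\rho^\star=120$\,veh/km, $v^\star=10$\,m/s and $\lambda_2=20$\,m/s, so $t_f=75$\,s. Controller \eqref{int} lowers the speed limit by $0.5$\,km/h for each vehicle that leaves in excess of the nominal outflow. At $t=75$\,s it multiplies $U$ by $1-\e^{5/6}\approx-1.301$. For the initial density $\tilde\rho=0.1\rho^\star\sin(3\pi x/L)$ and $U(0)=0$, we have $f=-5/(9\pi)$\,m/s, and the reset moves $U$ from about $-0.077$\,m/s to about $0.100$\,m/s.

Table~\ref{tab} compares the controllers. The PI controller tested in \citet{source} reads the inlet speed. By Theorem~\ref{thm:main}, no tuning of it, and no increase of its order, gives finite-time convergence. On this road, what separates that controller from backstepping is the position of its detector and the initialization of its integrator.

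\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Method}&\textbf{Measurement}&\textbf{Controller state}&\textbf{Guarantee}\\ \hline
Backstepping&whole road&none&at rest from $75$\,s\\ \hline
NO-approximated kernels&whole road&none&exponential decay\\ \hline
Backstepping with observer&outlet&two PDEs&at rest from $150$\,s\\ \hline
PI controller&inlet&one scalar&cannot settle\\ \hline
Reset integrator \eqref{int}&outlet&one scalar&at rest from $150$\,s\\ \hline
\end{tabular}
\caption{Controllers for the linearized ARZ model on the benchmark road}
\label{tab}
\end{table}

We then consider the \emph{ARZ model with a general pressure}. Here the second equation in \eqref{arz} is replaced by $(\partial_t+v\partial_x)(v+p(\rho))=(V(\rho)-v)/\tau$. Assume $V'(\rho^\star)<0$ and $\lambda_2=\rho^\star p'(\rho^\star)-v^\star>0$, and put $\vartheta=-V'(\rho^\star)/p'(\rho^\star)$. The variables
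\[
\e^{\vartheta x/(\tau\lambda_1)}\big(\tv+p'(\rho^\star)\tilde\rho\big),\qquad \e^{-(1-\vartheta)x/(\tau\lambda_2)}\tv
\]
satisfy \eqref{plant} with $r=\lambda_2/\lambda_1$ and
\[
c_1=-\frac{1-\vartheta}{\tau}\e^{\nu x},\qquad c_2=-\frac{\vartheta}{\tau}\e^{-\nu x},\qquad \nu=\frac{\vartheta}{\tau\lambda_1}+\frac{1-\vartheta}{\tau\lambda_2}.
\]
The invariant $h_0$ is a constant, equal to a positive multiple of $\vartheta(1-\vartheta)$, and \eqref{cascade} gives $b_k=h_0^kb$. Hence $n=\infty$ unless $\vartheta=1$. Within this family, an ODE controller can settle the plant only in the case $p'(\rho^\star)=-V'(\rho^\star)$, which is the model \eqref{arz}. For fixed $p$ and $\vartheta$ close to $1$, Corollary~\ref{cor:robust} still applies to \eqref{int} with periodic resets, with $\epsilon$ of order $|1-\vartheta|$.

Finally, \emph{every order occurs}. Radial acoustic waves in a spherical shell in $\mathbb R^d$ have the form \eqref{plant} with $\lambda_1=\lambda_2=1$ and $c_1=-c_2=\ell/(1+x)$, where $\ell=(d-1)/2$. Induction in \eqref{cascade} shows that $b_k$ is a multiple of $(1+x)^{-2k-1}$ and that
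\[
h_k=\frac{k^2-\ell^2}{4(1+x)^2}.
\]
So an ODE controller can settle these waves exactly when $d$ is odd, and the least order is then $(d-1)/2$.

\section{Conclusion}
In this paper, we characterized the analytic $2\times2$ hyperbolic systems with a reflecting inlet that an ODE controller can bring to rest in finite time. They are the systems whose Laplace cascade terminates, and the length of the cascade is the least controller order. When this length is positive, an outlet detector is necessary, and with that detector alone one reset and the time $2t_f$ are optimal. For the linearized ARZ model, the controller is a scalar integrator of the outflow, so neither gain kernels nor a PDE observer are needed. Future work includes the nonlinear ARZ plant, state-dependent reset times and multi-class traffic, none of which is covered by the present results.

\end{document}
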